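# The Cost of Finding the First Contact of Moving Convex Sets: Exponent One-Half up to Dimension Four and Not Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem considered is to find, with spatial tolerance $\epsilon$, the first time at which the reachable set of a linear system in $R^n$ meets a convex target. The initial set is convex, the sets and the time interval are bounded, and the coefficients are bounded and Lipschitz continuous. Collision detection for two smoothly moving rigid convex bodies is a special case. Cost is measured in evaluations of contact functions, with $n\ge2$ fixed. The classical method, which advances one separating hyperplane at a time, can require order $1/\epsilon$ iterations. An algorithm is given whose cost is $O(\epsilon^{-1/2}\ln^5(1/\epsilon))$ for $n\le3$ and $\epsilon^{-1/2-o(1)}$ for $n=4$. No algorithm has a smaller exponent. For $n\ge5$ the exponent $1/2$ is unattainable: every algorithm, randomized or not, needs order $\epsilon^{-9/17}$ evaluations on some rigid body in uniform screw motion. The optimal exponent is less than one in every dimension and tends to one with the dimension. Its exact value for $n\ge5$ is not determined.

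## I. Introduction

A minimum-time problem for a linear system amounts to finding the least $\omega$ for which a moving convex set $K(\omega)$ contains the origin. The procedures of Neustadt [2], Eaton [3], Fujisawa and Yasuda [4], and Barr and Gilbert [1] all find a hyperplane which separates $K(\omega)$ from the origin, and then increase $\omega$ until its normal no longer separates. A recent comparison of such procedures appears in [5]. The same scheme, with the projection algorithm of [6] as a common inner loop, is used in collision detection under the name of conservative advancement [7].

Barr and Gilbert formulated the scheme abstractly as their Algorithm AP1, and sought rates of convergence which do not suffer from poor conditioning. They proved geometric convergence when $K(\omega)$ approaches the origin at a definite rate. Without that hypothesis their analysis gives $O(1/\epsilon)$ outer iterations for tolerance $\epsilon$. This order is attained when a turning body stays near its target without touching it.

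Better bounds are known in the plane. Erickson, Guibas, Stolfi, and Zhang [8] maintain a certificate of separation for two convex polygons of diameter $D$ and least distance $s$. It changes $O(\sqrt{D/s})$ times under algebraic translation and $O(D/s)$ times under algebraic rigid motion. One may also replace each body by a polytope with $O(\epsilon^{-(n-1)/2})$ facets [9]. This gives a square-root bound for $n=2$, but for $n=3$ it is already no better than $1/\epsilon$. For general convex bodies rotating in three or more dimensions, no bound with exponent below one appears to have been known.

This paper determines the dimensions in which the exponent $1/2$ can be attained. Under the boundedness and Lipschitz assumptions of Section III, the worst-case number of contact function evaluations satisfies the following bounds, apart from factors depending only on $n$. Here $c_*$ is an absolute constant.

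| Dimension | Necessary for every algorithm | Sufficient for Algorithm FC |
|---|---|---|
| $n=2,3$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}\ln^5(1/\epsilon)$ |
| $n=4$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2-o(1)}$ |
| $n=5$ | $\epsilon^{-9/17}$ | $\epsilon^{-3/5-o(1)}$ |
| $n\ge6$ | $\epsilon^{-9/17}$ and $\epsilon^{-1+c_*n^{-1/3}\ln n}$ | $\epsilon^{-1+2/(\lfloor n/2\rfloor+3)-o(1)}$ |

Algorithm FC is doubly iterative, like AP1, but it retains all its hyperplanes. A point at which contact takes place must be consistent with every one of them, earlier or later. This is a linear condition on the point, and a time interval is discarded when no point satisfies it.

The role of dimension four can be described briefly. Over a short time, the variations of the normals and those of the possible contact points are almost orthogonal in a space of dimension $n-1$. If $n\le4$, one of the two families is therefore almost one-dimensional, and this limits the number of intervals which remain in doubt. If $n\ge5$, both families can be two-dimensional and can oscillate on all scales.

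Several ideas are borrowed. The volume argument in Theorem 7 is standard in polytope approximation. The oscillating examples use nested helices, the mechanism by which vertical curves in the Heisenberg group acquire anomalous dimension in the work of Antonelli and Young [10]. The random sampling used in high dimension is related to low-rank approximation of the greater-than matrix [11].

Section II fixes notation, and Section III states the problem and the main theorems. Sections IV and V develop the algorithm, and Sections VI and VII bound its cost. Section VIII contains the lower bounds and may be read directly after Section III. Section IX shows that in three dimensions the saving also holds for arithmetic operations.

## II. Notation and Definitions

The Euclidean inner product and norm are $\langle x,y\rangle$ and $\|x\|$. Matrices have the induced norm. The closed unit ball is $B$, and $\operatorname{co}X$ is the convex hull of $X$.

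For a nonempty compact set $X$, the *support function* is $h_X(\eta)=\max_{x\in X}\langle\eta,x\rangle$. As in [1], a *contact function* $s_X$ assigns to each $\eta$ an arbitrary point at which this maximum is attained. Distances between values of a set-valued function are Hausdorff distances.

Throughout, $n\ge2$, $0<\epsilon\le1/4$, and $\Lambda=\ln(1/\epsilon)$. The letters $c$ and $C$ denote positive constants depending only on $n$. Unless subscripted, they may change from one occurrence to the next.

## III. First-Contact Problem

Let $\Omega=[0,1]$ and consider the system

$$\dot x(t)=A(t)x(t)+w(t),\qquad w(t)\in W(t),\qquad x(0)\in P, \tag{1}$$

with measurable controls $w$ and target $Q$. The following assumptions are made.

A1: $P$, $Q$, and $W(t)$ are nonempty compact convex subsets of $B\subset R^n$.

A2: $\|A(t)\|\le1$, and $A(\cdot)$ and $W(\cdot)$ are Lipschitz continuous with constant 1.

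Other bounds can be accommodated by scaling and by subdividing the time interval. Let $R(\omega)$ be the set of states reachable at time $\omega$, and put $K(\omega)=R(\omega)-Q$. Every trajectory satisfies $\|x(t)\|\le2e-1<5$ and $\|\dot x(t)\|<6$. Hence $K(\omega)\subset6B$. Let $\omega^*$ be the least $\omega\in\Omega$ with $0\in K(\omega)$, and let $\omega^*=\infty$ if there is none.

*First-Contact Problem (FC)*

Given: $\epsilon$, $A(\cdot)$, and contact functions of $R(\omega)$, $W(\omega)$, and $Q$. Find: either a pair $(\omega^+,z^+)$ with

$$\omega^+\in\Omega,\qquad \omega^+\le\omega^*,\qquad z^+\in K(\omega^+),\qquad\|z^+\|\le\epsilon,$$

or a correct statement that $\omega^*=\infty$.

The pair is an $\epsilon$-approximate solution in the sense of [1]. An *evaluation* is one call of a contact function, at a time and direction chosen by the algorithm.

If $A(t)$ is skew-symmetric and $W(t)$ is a single point, then $R(\omega)=g(\omega)P$ for a rigid motion $g$. An evaluation for $R(\omega)$ is then an evaluation of $s_P$. Such instances will be called *rigid*.

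*Remark 1:* Let $P=[-\frac12,\frac12]\times\{2\epsilon\}$ turn about the origin at unit speed, and let $Q=\{0\}$. The distance is always $2\epsilon$. A fixed normal separates for a time of at most $2\arctan4\epsilon$. Thus AP1 needs at least $1/(8\epsilon)$ outer iterations, however its normals are chosen.

Define

$$\lambda=\begin{cases}1,&n\le4,\\ (\lfloor n/2\rfloor+1)/2,&n\ge5,\end{cases}\qquad\qquad \alpha_n=\frac{\lambda}{1+\lambda}. \tag{2}$$

**Theorem 1**

Under A1 and A2, Algorithm FC of Section V solves FC with at most $C\epsilon^{-\alpha_n}e^{C\sqrt\Lambda}$ evaluations. If $n\le3$, it uses at most $C\epsilon^{-1/2}\Lambda^5$ evaluations.

**Theorem 2**

Suppose a possibly randomized algorithm makes at most $T$ evaluations and, on every rigid instance satisfying A1 and A2, solves FC with probability at least $2/3$. Then for all sufficiently small $\epsilon$:

1) $T\ge c\,\epsilon^{-1/2}$;
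2) $T\ge c\,\epsilon^{-9/17}$ if $n\ge5$;
3) $T\ge c\,\epsilon^{-1+c_*n^{-1/3}\ln n}$, where $c_*$ is an absolute constant.

These bounds hold even if $A$ and $W$ are constant and the algorithm knows the motion and $Q$.

## IV. Separating Hyperplanes and Contact Points

The inner loop is a standard application of the ellipsoid method [12].

**Theorem 3**

For any $t\in\Omega$, $C\Lambda$ evaluations suffice to find either a point $z\in K(t)$ with $\|z\|\le\epsilon$, or a unit vector $\eta$ with $h_{K(t)}(\eta)\le-\epsilon/2$.

*Proof:* Apply the central-cut ellipsoid method in $\eta$-space, starting from $B$. If the center $\eta$ lies outside $B$, make a cut which retains $B$. Otherwise compute $z=s_{R(t)}(\eta)-s_Q(-\eta)$. If $\langle\eta,z\rangle\le-\epsilon/2$, return $\eta/\|\eta\|$. If not, store $z$ and retain the half-space $\{\eta':\langle\eta'-\eta,z\rangle\le0\}$.

Each cut reduces the volume by a fixed factor. After $C\Lambda$ cuts the volume is less than that of a ball of radius $\epsilon/24$.

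Suppose the convex hull of the stored points were then at distance greater than $\epsilon$ from the origin. Some unit vector $\eta_*$ would satisfy $\langle\eta_*,z\rangle<-\epsilon$ for every stored $z$. Since $\|z\|\le6$, the ball of radius $\epsilon/24$ about $\frac34\eta_*$ would have survived every cut, which is impossible. Hence the point of least norm in this hull may be returned. ∎

When the second outcome occurs, $t$ will be called a *node*, and its normal is denoted by $\eta_t$. Define

$$H(t,x,\eta)=\langle\eta,A(t)x\rangle+h_{W(t)}(\eta),$$

and associate with each node the two affine functions

$$F_t(x)=\langle\eta_t,x\rangle-h_{R(t)}(\eta_t),\qquad H_t(x)=H(t,x,\eta_t).$$

They are determined by two further evaluations.

**Theorem 4**

Let $x\in R(s)\cap Q$ and let $t$ be a node. Then $s\ne t$. With $\sigma=\operatorname{sgn}(s-t)$, every $d\ge|s-t|$ satisfies

$$\epsilon/2\le F_t(x)\le d\,\bigl(\sigma H_t(x)+4d\bigr). \tag{3}$$

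*Proof:* The first inequality holds on all of $Q$, by the definition of a node. Since $F_t\le0$ on $R(t)$, it follows that $s\ne t$.

Take a trajectory $y$ of (1) with $y(s)=x$. For $\tau$ between $s$ and $t$,

$$\|A(\tau)y(\tau)-A(t)x\|\le6|\tau-s|+|\tau-t|.$$

If $t<s$, the control of this trajectory satisfies $\langle\eta_t,w(\tau)\rangle\le h_{W(t)}(\eta_t)+|\tau-t|$. If $t>s$, continue the trajectory from time $s$ by taking for $w(\tau)$ the point of $W(\tau)$ nearest to $s_{W(t)}(\eta_t)$. Then $\langle\eta_t,w(\tau)\rangle\ge h_{W(t)}(\eta_t)-|\tau-t|$. In both cases integration gives

$$h_{R(t)}(\eta_t)\ge\langle\eta_t,y(t)\rangle\ge\langle\eta_t,x\rangle+(t-s)H_t(x)-4(t-s)^2.$$

This is (3) with $d=|s-t|$. Both factors on the right of (3) are then positive, so the inequality persists when $d$ increases. ∎

## V. The Algorithm

Let $I$ be a closed interval with no node in its interior. For each node $t$, put $\sigma=1$ if $t\le\min I$, and $\sigma=-1$ otherwise. Choose any number $d$ such that

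$$\max_{s\in I}|s-t|\le d\le4\max_{s\in I}|s-t|. \tag{4}$$

The freedom in (4) is used only in Section IX. A *witness* for $I$ is a point $x\in[-1,1]^n$ which satisfies (3) for every node, with these values of $\sigma$ and $d$. Deciding whether a witness exists is a linear program in $n$ variables and requires no evaluations.

*Algorithm FC*

Set $\omega^+=\infty$ and begin with a list containing only $\Omega$. Each *round* consists of the following steps.

*Step 1:* Apply Theorem 3 at every left endpoint of a listed interval which has not yet been examined. Record the new nodes. Whenever a point $z$ is returned at a time $t<\omega^+$, set $(\omega^+,z^+)=(t,z)$. Then delete all intervals whose left endpoint is at least $\omega^+$.

*Step 2:* Using all nodes recorded so far, delete every interval which has no witness. The remaining intervals are the *survivors* of the round.

*Step 3:* If there are survivors, replace each by its two closed halves and return to Step 1. Otherwise stop. Return $(\omega^+,z^+)$ if $\omega^+<\infty$, and report $\omega^*=\infty$ if not.

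In a given round all intervals have a common length $\Delta$, and all nodes are multiples of $\Delta$. Thus Step 2 is well defined. The left endpoint of each survivor is a node.

**Theorem 5**

Algorithm FC stops after at most $C\Lambda$ rounds and solves FC. If no round has more than $N\ge1$ survivors, it makes at most $CN\Lambda^2$ evaluations.

*Proof:* Apply (3) to the left endpoint of a survivor and its witness. Since $d\le4\Delta$ and $|H_t(x)|\le\sqrt n+1$, it follows that

$$\Delta\ge c\epsilon. \tag{5}$$

This bounds the number of rounds. Each survivor creates one new left endpoint, so Theorem 3 gives the number of evaluations.

As long as $\omega^*<\omega^+$, some listed interval contains $\omega^*$. Indeed, Step 1 cannot delete such an interval, and by Theorem 4 any point of $R(\omega^*)\cap Q$ is a witness for it. The list is empty on termination, so at that time $\omega^+\le\omega^*$. ∎

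## VI. Structure of the Survivors

Fix a round which has survivors. If $\Delta>\sqrt\epsilon/16$, there are fewer than $16\epsilon^{-1/2}$ of them. Assume therefore that $\Delta\le\sqrt\epsilon/16$, and put

$$\gamma=\frac{\epsilon}{16\Delta}\ge\sqrt\epsilon.$$

Divide the survivors into $2n$ classes, according to the position and sign of a coordinate of largest magnitude in the normal at the left endpoint. It suffices to count one class.

Number its members $1,\dots,N$ from left to right. Let $t_j$ be the left endpoint and $x_j$ a witness of member $j$. Multiply $\eta_{t_j}$, $F_{t_j}$, and $H_{t_j}$ by the factor in $[1,\sqrt n]$ which gives the distinguished coordinate magnitude one. Denote the results by $\eta_j$, $F_j$, and $H_j$. All the $\eta_j$ now have the same distinguished coordinate. Define

$$M_{jk}=H_j(x_k)=H(t_j,x_k,\eta_j).$$

A *run* is a nonempty set of consecutive indices. Its *span* is the length of the smallest time interval containing all its members. Let $C_0=16n$. If $j$ and $k$ belong to a run of span at most $\delta$, then (3) and (4) give

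$$M_{jk}\ge-C_0\delta\quad(j\le k),\qquad M_{jk}\le C_0\delta\quad(j>k), \tag{6}$$

$$0\le F_j(x_k)\le4\delta\,(|M_{jk}|+C_0\delta). \tag{7}$$

Moreover,

$$|M_{jk}|\le C_0,\qquad M_{kk}\ge\frac{\epsilon}{8\Delta}-16\Delta\ge\gamma. \tag{8}$$

The next theorem shows that on a short run either the columns or the rows of $M$ depend, approximately, on few parameters.

**Theorem 6**

Let $a,b\ge0$ be integers with $a+b=n-2$. Let $J$ and $J'$ be nonempty subsets of a run of span at most $\delta$. Suppose $|M_{jk}|\le\mu$ on $J\times J'$, where $\delta\le\mu\le3C_0$. Then, with entrywise error at most

$$E=C_1\sqrt{\delta\mu},$$

where $C_1\ge C_0$ depends only on $n$, the matrix $M$ on $J\times J'$ has one of the following forms:

1) $\varphi_j(u_k)$, where $u_k\in R^b$ and the $\varphi_j$ are affine;
2) $\varphi_k(u_j)$, where the $u_j\in R^{a+1}$ lie on the graph of a convex function on $R^a$ and the $\varphi_k$ are affine.

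*Proof:* Fix $j_0\in J$ and $k_0\in J'$. Write $y_j=\eta_j-\eta_{j_0}$ and $v_k=x_k-x_{k_0}$, and put $\rho^2=8(1+C_0)\delta\mu$. Since $\langle\eta_j,v_k\rangle=F_j(x_k)-F_j(x_{k_0})$, inequality (7) gives

$$|\langle\eta_{j_0},v_k\rangle|\le\rho^2,\qquad|\langle y_j,v_k\rangle|\le\rho^2. \tag{9}$$

Select $a+1$ of the vectors $y_j$ in succession, each as far as possible from the span of those already selected. Denote the distances by $r_1\ge\dots\ge r_{a+1}$.

Suppose $r_{a+1}\le\rho$. Then all $\eta_j$, $j\in J$, lie within $\rho$ of an affine subspace of dimension $a$. Replace them by their projections on it, and replace each $t_j$ by $t_{j_0}$. This changes $M_{jk}$ by at most $C(\rho+\delta)$. On that subspace $H(t_{j_0},x_k,\cdot)$ is the sum of an affine function and the convex function $h_{W(t_{j_0})}$, which does not depend on $k$. This is form 2).

Suppose $r_{a+1}>\rho$. Orthonormalize the selected vectors to obtain $e_1,\dots,e_{a+1}$. The $i$th selected vector is $r_ie_i+\sum_{l<i}c_{il}e_l$, and the selection rule gives $|c_{il}|\le r_l$. Induction in (9) yields $r_i|\langle e_i,v_k\rangle|\le2^{i-1}\rho^2$. Hence

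$$|\langle e_i,v_k\rangle|\le2^{i-1}\rho,\qquad i=1,\dots,a+1.$$

The distinguished coordinate of every $e_i$ is zero. Consequently the component of $\eta_{j_0}$ orthogonal to all the $e_i$ has norm at least one. By (9) and $\rho\le C$, its inner product with $v_k$ has magnitude at most $C\rho$.

Thus $v_k$ has components of magnitude at most $C\rho$ along $a+2$ fixed orthonormal directions. The $x_k$ therefore lie within $C\rho$ of an affine subspace of dimension $b$. Replacing them by their projections gives form 1). ∎

**Theorem 7**

Let $u_1,\dots,u_q\in R^m$, where $m\le n$, and let $L\ge1$ and $\mu>0$. Suppose affine functions $\varphi_1,\dots,\varphi_q$ satisfy $|\varphi_i(u_l)|\le2\mu$ for all $i,l$, and

$$\varphi_i(u_i)-\varphi_i(u_l)\ge\frac{\mu}{2L},\qquad l>i.$$

Then $q\le CL^{(m+1)/2}$. If $m=2$ and the points lie on the graph of a convex function, then $q\le CL$.

*Proof:* Assume $q>1$. Passing to the affine hull of the points, it may be supposed that they affinely span $R^m$. By John's theorem [13], an affine change of variables places their convex hull between $B$ and $mB$. Each $\varphi_i$ then has gradient of norm at most $2\mu$. Hence $u_i$ is at distance at least $1/(4L)$ from $U_{i+1}=\operatorname{co}\{u_{i+1},\dots,u_q\}$.

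It follows that $U_i+B$ contains a cap of $u_i+B$, of height $1/(4L)$, whose interior misses $U_{i+1}+B$. This cap has volume at least $cL^{-(m+1)/2}$. Since $U_1+B\subset(m+1)B$, the first assertion follows.

For the second assertion, collinear points are covered by the case $m=1$. Otherwise all the points lie on the boundary of their convex hull. After the change of variables this boundary has length at most $4\pi$, and the points are mutually at least $1/(4L)$ apart. ∎

## VII. Number of Survivors

**Theorem 8**

Each round has at most $C\epsilon^{-\alpha_n}e^{C\sqrt\Lambda}$ survivors.

*Proof:* Use the notation of Section VI. Put

$$L=e^{\sqrt\Lambda},\qquad\mu_i=C_0L^{-i},\qquad\delta_i=\frac{\mu_i}{C_2L^2},$$

where $C_2$ is large enough that

$$C_0\delta_i+2C_1\sqrt{\delta_i\mu_i}\le\frac{\mu_i}{2L}. \tag{10}$$

Call a run an *$i$-block* if its span is at most $\delta_i$ and $|M_{jk}|\le\mu_i$ for all $j,k$ in the run. The main step is to show that an $i$-block is the union of at most $C_3L^\lambda$ sets, each a single index or an $(i+1)$-block.

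If $\delta_{i+1}<2\Delta$, the block has fewer than $2L$ members and there is nothing to prove. Otherwise proceed from the left, repeatedly cutting off the shortest initial run which contains indices $j,k$ with $|M_{jk}|>\mu_{i+1}$. Suppose $q$ runs are cut off, and choose one such pair $(j_l,k_l)$ in each.

At least half of the chosen entries have the same sign. Retain these and renumber them. If they are positive, (6) shows that the matrix $M'_{lr}=M_{j_lk_r}$ satisfies

$$M'_{ll}>\mu_i/L,\qquad M'_{lr}\le C_0\delta_i\quad(l>r). \tag{11}$$

If they are negative, (11) holds after changing the sign of $M'$ and reversing the order of its indices.

Apply Theorem 6 to the block with the following values:

- $a=0$ and $b=n-2$ if $n\le3$;
- $a=b=1$ if $n=4$;
- $b=\lfloor n/2\rfloor$ and $a=n-2-b$ if $n\ge5$, so that $a+1\le b$.

By (10) and (11), the resulting approximation of $M'$ satisfies the hypotheses of Theorem 7. In form 2) this is immediate, and in form 1) it follows on reversing the order. In every case $q\le CL^\lambda$. The second assertion of Theorem 7 is needed only for form 2) with $n=4$.

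Now remove the last index from each of the $q$ runs. What is left of the block consists of at most $q+1$ runs, on each of which $|M_{jk}|\le\mu_{i+1}$. Subdivide these by grouping left endpoints in consecutive time windows of length $\delta_{i+1}/2$. This requires at most $2L$ further cuts and makes every span at most $\delta_{i+1}$. The main step is proved.

In the same way, $\{1,\dots,N\}$ is the union of at most $CL^2$ single indices or $0$-blocks. By (8), no $i$-block exists once $\mu_i<\gamma$. This happens for $i=\lfloor\log_L(C_0/\gamma)\rfloor+1\le C\sqrt\Lambda$. Therefore

$$N\le CL^2(C_3L^\lambda)^i\le Ce^{C\sqrt\Lambda}(\Delta/\epsilon)^\lambda.$$

Also $N\le1/\Delta$. The result follows because $\min\{1/\Delta,(\Delta/\epsilon)^\lambda\}\le\epsilon^{-\lambda/(1+\lambda)}$. ∎

The preceding proof loses a constant factor at each scale. For $n\le3$ this loss can be made additive.

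**Theorem 9**

If $n\le3$, each round has at most $C\epsilon^{-1/2}\Lambda^3$ survivors.

*Proof:* For a run $J$ with at least two members, let $\delta(J)$ be its span and define

$$\Phi(J)=C_0\delta(J)+\max\{|M_{jk}-M_{jl}|:\ j,k,l\in J,\ j\ne\min J\}.$$

This quantity does not increase on passing to a subrun. By (6) and (8),

$$\gamma\le\Phi(J)\le3C_0,\qquad|M_{jk}|\le\Phi(J)\quad(j,k\in J,\ j\ne\min J). \tag{12}$$

Put $\ell=8\lceil\log_2(3C_0/\gamma)\rceil$, so that $16\le\ell\le C\Lambda$. It may be assumed that $N\ge2\ell$. When $|J|\ge2\ell$, define the *core* $J^\circ$ by deleting $\lceil|J|/\ell\rceil$ indices from each end of $J$. Write $\delta=\delta(J)$, $\Phi=\Phi(J)$, and $E=C_1\sqrt{\delta\Phi}\ge C_0\delta$. It will be shown that one of the following holds:

a) $\Phi(J^\circ)\le\Phi/2$;

b) $J$ can be cut, immediately before an index of $J^\circ$, into runs $J_1,J_2$ with $\Phi(J_1)+\Phi(J_2)\le\Phi+22E$.

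If $E\ge\Phi/16$, any such cut gives b). Suppose $E<\Phi/16$. Apply Theorem 6 with $a=0$, omitting the first row. Either of its two forms gives real numbers $\xi_j,\beta_j,u_k$ with

$$|M_{jk}-\xi_j-\beta_ju_k|\le E.$$

Let $\beta=\max|\beta_j|$, and let $w$ be the diameter of $\{u_k:k\in J\}$. Then $C_0\delta+\beta w\le\Phi+2E$. If $|\beta_j|\le\beta/4$ throughout the core, then

$$\Phi(J^\circ)\le C_0\delta+\beta w/4+2E\le\Phi/4+7E/2\le\Phi/2,$$

which is a).

Otherwise cut before an index $j\in J^\circ$ with $|\beta_j|>\beta/4$. For $k<j\le l$, inequality (6) gives $\beta_j(u_l-u_k)\ge-4E$. The diameters $w_1,w_2$ belonging to the two parts therefore satisfy $w_1+w_2\le w+4E/|\beta_j|$. Hence

$$\Phi(J_1)+\Phi(J_2)\le C_0\delta+\beta(w_1+w_2)+4E\le\Phi+22E,$$

which is b).

Let $G(J)=\sqrt{\delta(J)\Phi(J)}$. In case b), the Cauchy–Schwarz inequality gives

$$G(J_1)+G(J_2)\le\sqrt{\delta(\Phi+22E)}\le G(J)+11C_1\delta(J). \tag{13}$$

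Starting with $\{1,\dots,N\}$, replace each run having at least $2\ell$ members by its core in case a), and otherwise by its two parts. Continue until every run has fewer than $2\ell$ members. All runs produced have at least two members.

Each replacement multiplies the size of a run by at most $1-1/\ell$. Since $N\le C/\epsilon$ by (5), there are at most $C\Lambda^2$ generations. The spans in one generation sum to at most one. By (13), the sum of $G$ over the final runs is at most $C\Lambda^2$. Each final run has $G\ge\sqrt{\Delta\gamma}=\sqrt\epsilon/4$. Thus the final runs together contain at most $C\epsilon^{-1/2}\Lambda^3$ indices.

Finally, (12) shows that case a) occurs at most $\ell/8$ times along any chain of replacements. Each occurrence discards at most a fraction $4/\ell$ of a run. The final runs therefore contain at least $(1-4/\ell)^{\ell/8}N\ge N/2$ indices. ∎

Theorem 1 follows from Theorems 5, 8, and 9.

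## VIII. Lower Bounds

The lower bounds come from bodies on which a small protrusion can be hidden in many different places.

**Theorem 10**

Let a rigid motion $g$ and a target $Q$ satisfy A1 and A2. Let $p_1,\dots,p_N\in B$, $N\ge2$, be points each of which is carried into $Q$ at some time in $\Omega$. Put

$$P_0=\operatorname{co}\{(p_k+p_l)/2:\ k\ne l\},$$

and suppose $g(\omega)P_0$ is at distance greater than $\epsilon$ from $Q$ for all $\omega\in\Omega$. Then an algorithm as in Theorem 2 has $T\ge N/3$.

*Proof:* Say that a direction $\eta$ *exposes* $k$ if $\langle\eta,p_k\rangle>h_{P_0}(\eta)$. No direction exposes two indices, since the corresponding midpoint belongs to $P_0$. Give $P_k=\operatorname{co}(P_0\cup\{p_k\})$ the contact function which returns $p_k$ when $k$ is exposed and agrees with $s_{P_0}$ otherwise.

When the algorithm is applied to $P_0$, some index $k$ is exposed with probability at most $T/N$. Unless this happens, the algorithm behaves identically on $P_0$ and $P_k$. It must report $\omega^*=\infty$ with probability at least $2/3$ on $P_0$, and with probability at most $1/3$ on $P_k$. Hence $T/N\ge1/3$. ∎

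For part 1) of Theorem 2, let $g$ be planar rotation at unit speed. Take $Q=\{(1,0)\}$ and $p_k=(\cos(k/N),-\sin(k/N))$. Every point of $P_0$ has norm at most $\cos(1/(2N))\le1-1/(9N^2)$. Thus $N$ may be taken of order $\epsilon^{-1/2}$. This example, like those below, extends to larger dimensions by adjoining coordinates which do not move.

For the remaining parts, define a *kernel of order $m$ and exponent $\kappa$*, $0<\kappa\le1$, to be a function

$$\Gamma(t,s)=\zeta(t)+\langle\nu(t),u(s)\rangle,\qquad t,s\in\Omega,$$

where $\zeta:\Omega\to R$ and $\nu,u:\Omega\to R^m$ are bounded, and for some $c_0>0$

$$(t-s)\,\Gamma(t,s)\ge c_0|t-s|^{1+\kappa}. \tag{14}$$

**Theorem 11**

If a kernel of order $m$ and exponent $\kappa$ exists and $n\ge2m+1$, then in Theorem 2 one has $T\ge c'\epsilon^{-1/(1+\kappa)}$ for small $\epsilon$. The constant $c'>0$ depends only on the kernel.

*Proof:* For a small constant $v>0$, consider the uniform screw motion of $R^m\times R^m\times R$ given by

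$$g(t)(x,y,z)=(x\cos vt-y\sin vt,\ \ x\sin vt+y\cos vt,\ \ z+vt).$$

Let $Q$ be a ball in the subspace $y=0$, $z=0$ which contains all points $(u(s),0,0)$. Define $p(s)=g(-s)(u(s),0,0)$. This point is carried into $Q$ at time $s$.

The linear functionals $\psi_t(x,y,z)=\langle\nu(t),y\rangle+\zeta(t)z$ have bounded norms and vanish on $Q$. With $\tau=v(t-s)$,

$$\psi_t\bigl(g(t)p(s)\bigr)=\tau\,\Gamma(t,s)+(\sin\tau-\tau)\langle\nu(t),u(s)\rangle.$$

The last term is bounded by a constant times $v^3|t-s|^3$. For sufficiently small $v$, (14) therefore gives

$$\psi_t\bigl(g(t)p(s)\bigr)\ge\tfrac12c_0v\,|t-s|^{1+\kappa}.$$

Take $p_k=p(k/N)$ for $k=1,\dots,N$. If $k\ne l$, at least one of $k/N$ and $l/N$ differs from $t$ by $1/(2N)$ or more. Consequently $\psi_t\ge\frac14c_0v(2N)^{-1-\kappa}$ on $g(t)P_0$. The distance from $Q$ is thus always at least a fixed multiple of $N^{-1-\kappa}$. A fixed contraction of space secures A1 and A2, and Theorem 10 applies. ∎

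It remains to construct kernels with $\kappa<1$. Let $X,Y:R\to R^d$ have norms at most one. For $0<\rho<1$ and $r>1$, put

$$x_k(t)=\rho^kX(r^kt),\qquad y_k(t)=\rho^kY(r^kt),\qquad k\ge0.$$

Let $x=\sum_kx_k$ and $y=\sum_ky_k$, and define

$$\zeta=\sum_{k<l}\langle y_k,x_l\rangle+\frac12\sum_k\langle y_k,x_k\rangle,$$

$$\Gamma(t,s)=\zeta(t)-\zeta(s)-\langle y(s),x(t)-x(s)\rangle. \tag{15}$$

All these series converge absolutely and uniformly. The function (15) has the required form with order $d+1$, since one may take $\nu=(-x,1)$ and $u=(y,\langle y,x\rangle-\zeta)$.

Write $[f]=f(t)-f(s)$. Collecting the terms of (15) gives $\Gamma=\sum_k(D_k+E_k)$, where

$$D_k=\tfrac12\Bigl(\langle[y_k],[x_k]\rangle+\langle y_k(t),x_k(s)\rangle-\langle y_k(s),x_k(t)\rangle\Bigr), \tag{16}$$

$$E_k=\sum_{l>k}\Bigl(\langle[y_k],x_l(t)\rangle-\langle y_l(s),[x_k]\rangle\Bigr).$$

In particular,

$$|E_k|\le\frac{\rho^{k+1}}{1-\rho}\bigl(\|[x_k]\|+\|[y_k]\|\bigr). \tag{17}$$

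In the next proof $\delta=|t-s|>0$ and $\theta_k=r^k\delta$.

**Theorem 12**

1) There is a kernel of order 2 and exponent $8/9$.
2) For every sufficiently large $m$ there is a kernel of order $2m+1$ and exponent at most $21m^{-1/3}\ln m$.

*Proof:* For 1), take $d=1$, $X=\cos$, $Y=\sin$, $\rho=1/16$, and $r=512$. Then

$$[x_k]^2+[y_k]^2=4\rho^{2k}\sin^2(\theta_k/2).$$

Since $2\sqrt2/15<0.19$, equations (16) and (17) give

$$\operatorname{sgn}(t-s)\,\Gamma(t,s)\ge\sum_k\rho^{2k}f(\theta_k), \tag{18}$$

where

$$f(\theta)=\tfrac12(\sin\theta+\cos\theta-1)-0.19\,|\sin(\theta/2)|.$$

Four elementary estimates are needed:

- $f(\theta)\ge0.399\,\theta$ on $[0,1/50]$, by Taylor's inequalities;
- $f(\theta)\ge-0.095\,\theta$ on $[0,\pi/2]$, since there $\sin\theta+\cos\theta\ge1$;
- $f(\theta)\ge-1.4$ for all $\theta$;
- $f(\theta)\ge-0.39\,\theta$ for $\theta\ge\pi/2$.

The last follows from the third when $\theta\ge3.6$. On $[\pi/2,3.6]$, the function $\frac12(\sin\theta+\cos\theta-1)-0.19+0.39\,\theta$ has its minimum where $\sin\theta-\cos\theta=0.78$. This is at $\theta=3.342\ldots$, and the value there exceeds $0.02$.

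Let $i$ be the least index with $\theta_i>1/50$, and suppose $\delta$ is small enough that $i\ge9$. Note that $\rho^{2k}\theta_k=2^k\delta$. The terms of (18) with $k<i$ sum to at least $0.399(2^i-1)\delta$. The remaining terms sum to at least

$$2^i\delta\left(\frac{f(\theta_i)}{\theta_i}-\frac{1.4}{255\,\theta_i}\right).$$

The expression in parentheses is at least $-0.095-0.275$ if $\theta_i\le\pi/2$, and at least $-0.39-0.004$ otherwise. Hence

$$\operatorname{sgn}(t-s)\,\Gamma(t,s)\ge(0.005\cdot2^i-0.399)\,\delta\ge0.004\cdot2^i\delta\ge0.004\,(50\delta)^{-1/9}\delta.$$

This is (14) with $\kappa=8/9$ for all small $\delta$. A fixed rescaling of time gives it on all of $\Omega$.

For 2), let $r=\lfloor\exp(m^{1/3}/10)\rfloor$ and $h=\sum_{j=1}^r1/j$. Choose $n_1,\dots,n_m$ independently from $\{1,\dots,r\}$, taking the value $j$ with probability $1/(jh)$. Define

$$S(\theta)=\frac1m\sum_{i=1}^m\sin n_i\theta.$$

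The formula for the Dirichlet kernel and an integration by parts give, uniformly on $[0,1]$,

$$\sum_{j=1}^r\frac{\sin j\theta}{j}=\int_0^{(r+1/2)\theta}\frac{\sin\tau}{\tau}\,d\tau-\frac\theta2+O(1/r).$$

The integral is at least $0.94$ when its upper limit is at least one. For large $m$, the expectation of $S$ is therefore at least $0.4/h$ on $[1/r,1]$.

By Hoeffding's inequality, $S(\theta)<0.35/h$ has probability at most $\exp(-m/(800h^2))$ at each point of this interval. The function $S$ has Lipschitz constant $r$, so it suffices to control it at $20hr+1$ equally spaced points. Since $m/(800h^2)\sim m^{1/3}/8$ and $\ln(20hr+1)\sim m^{1/3}/10$, the $n_i$ can be fixed so that

$$S(\theta)\ge0.3/h,\qquad1/r\le\theta\le1. \tag{19}$$

Take $d=2m$, $\rho=1/m$, and

$$X(t)=m^{-1/2}(\cos n_it,\ \sin n_it)_{i=1}^m,\qquad Y(t)=m^{-1/2}(\sin n_it,\ -\cos n_it)_{i=1}^m.$$

Then $\operatorname{sgn}(t-s)D_k=\rho^{2k}S(\theta_k)$, and (17) gives $|E_k|\le8\rho^{2k+1}$.

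When $\theta_k\le1/r$, every $n_i\theta_k$ is at most one, and

$$\|[x_k]\|=\|[y_k]\|\le\rho^km^{-1/2}\sum_in_i\theta_k\le2\rho^k\sqrt m\,S(\theta_k).$$

For such $k$ and $m\ge64$, (17) gives $|E_k|\le|D_k|$. These terms therefore contribute nonnegatively to $\operatorname{sgn}(t-s)\Gamma$.

Exactly one index $l\ge0$ has $1/r<\theta_l\le1$. Using (19) for this index and $|S|\le1$ for later ones gives, for large $m$,

$$\operatorname{sgn}(t-s)\,\Gamma(t,s)\ge\rho^{2l}\,(0.3/h-8\rho-3\rho^2)\ge0.1\,\rho^{2l}/h.$$

Put $\kappa=2\ln m/\ln r$. Then $\rho^{2l}=r^{-l\kappa}\ge\delta^\kappa$. For large $m$, $\kappa\le21m^{-1/3}\ln m<1$, which proves 2). ∎

Part 2) of Theorem 2 follows from Theorem 11 and the first kernel, since $1/(1+8/9)=9/17$. For part 3), use the second kernel with $m=\lfloor(n-3)/4\rfloor$ and the inequality $1/(1+\kappa)\ge1-\kappa$. The finitely many smaller dimensions are covered by part 1) on increasing $c_*$. This completes the proof of Theorem 2.

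*Remark 2:* In dimension five the difficult instances consist of a polytope in uniform screw motion and a fixed two-dimensional disk. The motion is analytic and known in advance, so additional smoothness of the motion cannot restore the exponent $1/2$.

## IX. Application to Bodies in Space

If each linear program in Step 2 were solved independently, the arithmetic could grow quadratically with the number of nodes. In three dimensions this can be avoided by a result of Eppstein [14]. Suppose each of $k$ convex polyhedra in $R^3$ is given by at most $N$ inequalities and has been preprocessed, separately, in $O(N\log N)$ operations. Then a linear program over their intersection can be solved in an expected number of operations polynomial in $k$ and $\log N$.

**Theorem 13**

Let $n=3$ and assume A1 and A2. Assign unit cost to real arithmetic, to evaluations, and to the computation of $A(t)$. Then Algorithm FC can be implemented with expected cost at most $C\epsilon^{-1/2}\Lambda^C$.

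*Proof:* There are at most $C\epsilon^{-1/2}\Lambda^4$ nodes and listed intervals in all. Each application of Theorem 3 has cost polynomial in $\Lambda$.

For $I=[a\Delta,(a+1)\Delta]$ and a node $t=b\Delta$, let $i\ge0$ be the least integer with

$$\bigl|\lfloor a/2^i\rfloor-\lfloor b/2^i\rfloor\bigr|\le1,$$

and choose $d=2^{i+1}\Delta$. The lower bound in (4) is immediate. The upper bound is clear for $i=0$, and for $i\ge1$ it follows from $|a-b|>2^{i-1}$.

For fixed $I$, at most three nodes have $i=0$. Those with a given $i\ge1$ lie in at most three dyadic blocks of $2^{i-1}$ consecutive integers. Each block lies on one side of $I$. The inequalities (3) contributed by a block depend only on the block and on that side.

In each round, preprocess the two corresponding polyhedra for every dyadic block which contains a node. Each node belongs to $O(\Lambda)$ blocks. Every test in Step 2 is then a linear program over $O(\Lambda)$ preprocessed polyhedra, and [14] applies. ∎

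*Remark 3:* Two rigid bodies are treated by viewing one in the frame of the other. Suppose their size and travel are of order $D$, and their relative motion has bounded normalized velocity and acceleration. For tolerance $s$, Theorem 13 gives cost $\sqrt{D/s}$ up to logarithmic factors, however many faces the bodies have, provided evaluations are counted at unit cost. By Helly's theorem, each interval deleted in Step 2 is certified by at most four linear inequalities. The algorithm uses knowledge of the motion over the whole time interval. It is not an on-line kinetic structure in the sense of [8].

## X. Conclusions

For linear systems satisfying A1 and A2, the $1/\epsilon$ cost of advancing a single hyperplane can be reduced to a smaller power in every fixed dimension. It is enough to retain the hyperplanes and test them jointly against possible contact points. The resulting exponent is the optimal one, $1/2$, in dimensions two, three, and four. From dimension five onward no algorithm attains $1/2$, even for rigid bodies in uniform motion.

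The exact exponent for $n\ge5$ remains open. For $n=5$ it lies between $9/17$ and $3/5$. The precise logarithmic factor in three dimensions, and the existence of an on-line method with the same exponent, are also unsettled.

## References

[1] R. O. Barr and E. G. Gilbert, "Some efficient algorithms for a class of abstract optimization problems arising in optimal control," *IEEE Trans. Automatic Control*, vol. AC-14, 1969.

[2] L. W. Neustadt, "Synthesizing time optimal control systems," *J. Math. Anal. Appl.*, vol. 1, 1960.

[3] J. H. Eaton, "An iterative solution to time-optimal control," *J. Math. Anal. Appl.*, vol. 5, pp. 329–344, 1962.

[4] T. Fujisawa and Y. Yasuda, "An iterative procedure for solving the time-optimal regulator problem," *SIAM J. Control*, vol. 5, pp. 501–512, 1967.

[5] M. E. Buzikov and A. M. Mayer, "Numerical methods for solving minimum-time problem for linear systems," arXiv:2410.20963, 2024.

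[6] E. G. Gilbert, D. W. Johnson, and S. S. Keerthi, "A fast procedure for computing the distance between complex objects in three-dimensional space," *IEEE J. Robotics and Automation*, vol. 4, pp. 193–203, 1988.

[7] B. Mirtich, "Impulse-based dynamic simulation of rigid body systems," Ph.D. dissertation, University of California, Berkeley, 1996.

[8] J. Erickson, L. J. Guibas, J. Stolfi, and L. Zhang, "Separation-sensitive collision detection for convex objects," *Proc. 10th ACM–SIAM Symp. Discrete Algorithms*, 1999; arXiv:cs/9809035.

[9] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, pp. 227–236, 1974.

[10] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

[11] N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," *Proc. 45th ACM Symp. Theory of Computing*, 2013.

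[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

[13] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. New York: Interscience, 1948, pp. 187–204.

[14] D. Eppstein, "Dynamic three-dimensional linear programming," *ORSA J. Computing*, vol. 4, pp. 360–368, 1992.
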